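\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\IO}{\mathrm{I/Os}}
\newcommand{\base}{\theta^{\circ}}

\begin{document}
\title{Connection Orders versus Arbitrary Smooth Algorithms in I/O-Efficient Neural Network Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The data movement (I/Os) of sparse neural network inference has been analyzed for \emph{schedules}, which perform the multiply-adds of the network in some order. We ask whether an algorithm that encodes values or rewrites the formula can do better. We consider \emph{programs} that store one real number per word, read the weights as data, apply arbitrary smooth maps to a fast memory of size $M$, and branch finitely often. For every feedforward architecture, and for a class of analytic activations that includes tanh, the logistic function, softplus, SiLU and GELU, we prove three results. If a program needs no I/Os beyond reading each parameter and writing each output once, then neither does a schedule with memory $M+1$. If it needs $X$ further I/Os, then a schedule with memory $6M+4$ needs at most $6X$. If it needs $Q$ I/Os in total, then for $0<\epsilon\le1$ a schedule with memory $O(M/\epsilon)$ needs at most $(1+\epsilon)Q$ plus four per neuron. The same holds for sparse matrix-vector multiplication with any sparsity pattern. The first two results fail for ReLU and for polynomial activations.
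\end{abstract}

\section{Introduction}

Evaluating a sparse feedforward neural network (FFNN) on one input takes a single multiply-add per weight. With so little arithmetic per word, the cost lies mostly in the transfers between slow and fast memory, which are called \textbf{I/Os}.

Gleinig, Ben-Nun and Hoefler~\cite{GBH} showed that an FFNN with $W$ connections, $N$ neurons and $S$ outputs requires between $W+N+S$ and $2(W+N)$ I/Os. They also characterized the architectures that attain the lower bound, by a construction called Compact Growth. Their model permits arbitrary operations in fast memory. Their analysis, however, identifies a computation with an order of the connections and an eviction policy.

This leaves out many algorithms. One could store a combination of several values, invert an activation to recover a discarded value, or simplify a later part of the network before its inputs are known. Such freedom can matter: Strassen's algorithm moves asymptotically less data than any order of classical matrix multiplication~\cite{BDHS}.

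We therefore ask: (1) \emph{Does Compact Growth capture all architectures that \textbf{some algorithm} evaluates with $W+N+S$ I/Os?} (2) \emph{On the remaining architectures, \textbf{how many I/Os} can an algorithm save over the best order?} (3) \emph{Do the answers depend on the \textbf{activation function}, which plays no role for orders?}

\subsection{Background and related work}

\paragraph{Pebbling}
The red-blue pebble game of Hong and Kung~\cite{HK} measures the I/Os of a fixed computation graph. We use their idea of cutting an execution into windows. Variants with partial sums, close to the model of~\cite{GBH}, were studied by Sobczyk~\cite{Sob} and by Papp, Sobczyk and Yzelman~\cite{PSY}. These also fix the operations to be performed. Bender et al.~\cite{Ben} bound the worst-case I/Os of sparse matrix-vector multiplication for semiring algorithms.

\paragraph{Unrestricted algorithms}
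Lower bounds that allow coding are harder to obtain. For external sorting, the bound of Farhadi et al.~\cite{FHLS} assumes the network coding conjecture. Saha and Ye~\cite{SY} use communication complexity to treat dense attention over finite fields with any matrix multiplication algorithm. Our model of smooth computation follows Abelson~\cite{Abe}, and Lemma~\ref{reads} adapts his bound by the rank of a mixed Hessian. We know of no earlier result that compares such algorithms with the best schedule on every individual architecture.

\paragraph{Identifiability}
We need to know that the parameters of a network are locally determined by its function. For tanh, stronger statements are due to Fefferman~\cite{Fef} and, on arbitrary DAGs, to Vla\v{c}i\'c and B\"olcskei~\cite{VB}; see also~\cite{GT}. We use this only as a tool, and include a short proof of the version we need.

\subsection{Contributions}

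Our results concern the smooth real-number programs of Definition~\ref{prog}. Theorems~\ref{exact}--\ref{total} hold for every architecture if the activation is admissible (Definition~\ref{adm}), and for every nonconstant analytic activation if there are no hidden neurons.

Theorem~\ref{exact} answers the first question positively, up to one word of memory. Theorem~\ref{excess} shows that the best schedule matches the I/Os that any program spends beyond $W+N+S$, up to constant factors in their number and in the memory. Theorem~\ref{total} matches the total number of I/Os up to a factor $1+\epsilon$ and an additive $4N$, using memory $O(M/\epsilon)$. The additive term is negligible when the average degree is large. With these losses, every lower bound for schedules becomes a lower bound for programs.

The idea is that each multiply-add has its own weight. The times at which a program reads the weights thus suggest an order of the connections, and we show by counting dimensions that this order can be made cheap.

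Finally, Proposition~\ref{relu} and Corollary~\ref{sep} answer the third question. We give architectures that a ReLU program evaluates with six registers and $W+N+S$ I/Os, while with tanh every program with constant memory needs $\Omega(N)$ more.

\section{Model and notations}

An FFNN $\Net$ is a DAG without parallel connections or isolated neurons. Its sources are the inputs, its sinks are the outputs, and its other neurons are hidden. A connection $(u,v)$ has \emph{tail} $u$, \emph{head} $v$ and weight $w_{uv}$. An input $v$ has value $a_v=b_v$. Every other neuron has a bias $b_v$ and value
\[
a_v=\sigma(z_v),\qquad z_v=b_v+\sum_{(u,v)}w_{uv}a_u .
\]
The weights, biases and input values are the \emph{parameters}, written $\theta\in\R^{W+N}$. The parameters \emph{of} $v$ are $b_v$ and the weights into $v$. Initially, slow memory contains exactly the parameters. One I/O moves one number.

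\begin{Definition}\label{adm}
An activation $\sigma$ is \textbf{admissible} if it is real-analytic on $\R$ and the identity $P_0+P_1\sigma+P_2\sigma'=0$, with polynomials $P_i$, forces $P_0=P_1=P_2=0$.
\end{Definition}

\begin{Proposition}
Tanh, the logistic function, SiLU, softplus and GELU are admissible.
\end{Proposition}
\begin{proof}
The first three are meromorphic on $\mathbb{C}$ with infinitely many simple poles. There $\sigma'$ has double poles, so $P_2$ has infinitely many zeros. Hence $P_2=0$, then $P_1=0$ in the same way, and then $P_0=0$.

For softplus, $\sigma'$ is the logistic function. If $P_1\ne0$, then $\sigma$ would be meromorphic on $\mathbb{C}$, which is impossible because $\sigma'$ has nonzero residues. So $P_1=0$, and the poles give $P_2=P_0=0$.

For GELU, $\sigma=z\Phi$ with $\Phi$ the normal distribution function, and the identity reads $P_0+(zP_1+P_2)\Phi+zP_2\Phi'=0$. Letting $z\to-\infty$ gives $P_0=0$, and letting $z\to\infty$ gives $zP_1+P_2=0$. Thus $P_2=P_1=0$.
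\end{proof}

All lemmas and theorems below make the following assumption.

\medskip
\noindent\textbf{(A)} \emph{Either $\sigma$ is admissible, or $\sigma$ is nonconstant and real-analytic on $\R$ and $\Net$ has no hidden neurons.}
\medskip

The second case includes the sparse product $x\mapsto Ax+b$.

\subsection{Which computations do we compare?}

A \textbf{schedule} processes each connection once. Processing $(u,v)$ adds $w_{uv}a_u$ to the partial sum of $v$, which starts at $b_v$. The weight, the finished value $a_u$ and the partial sum must all be in fast memory. A non-input neuron is \emph{finished} by applying $\sigma$ after all its incoming connections. A modified value must be written before eviction if it is an output or is needed again. These are the computations analyzed in~\cite{GBH}.

\begin{Definition}\label{prog}
A \textbf{program} has $M$ real registers, initially zero, and is a finite tree of the following instructions:
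\begin{itemize}
\item read a cell of slow memory into a register;
\item write a register to a fresh cell;
\item apply a $C^2$ map, from an open subset of $\R^M$ to $\R^M$, to the registers;
\item branch on an arbitrary test of the registers.
\end{itemize}
For every $\theta$, it must end with the output values in $S$ written cells designated by the leaf. Its cost is the largest number of reads and writes in a run.
\end{Definition}

A program may depend on $\Net$ and $\sigma$ in any way. Let $\IO(\Net,M)$ and $\IO^*(\Net,M)$ be the least costs of a schedule and of a program with memory $M$. Subtracting $W+N+S$ gives the \textbf{excesses} $X(\Net,M)$ and $X^*(\Net,M)$. Schedules are programs, so $\IO^*\le\IO$. We assume $M\ge2$ for programs and $M\ge 3$ for schedules.

\subsection{How do we analyze a program?}

We first remove the branches. A finite union of nowhere dense sets is nowhere dense, so some path of the tree is followed on a dense subset of an open ball. By continuity, the instructions on this path give the correct outputs on a nonempty open set $\Omega$. From now on we study this straight-line program.

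A property is \emph{generic} if it holds outside the zero set of a nonzero analytic function. Finitely many generic properties hold together somewhere in $\Omega$. We fix a point $\base\in\Omega$ that has all the generic properties stated in Lemmas~\ref{gen} and~\ref{front}. Differentials are taken at $\base$. A direction $\eta\in\R^{W+N}$ \emph{kills} a function $F$ if $\partial_\eta F(\base)=0$.

For a set $O$ of outputs, let $y_O=\sum_{v\in O}a_v$ and $\delta^O_v=\partial y_O/\partial b_v$. Then $\partial y_O/\partial w_{uv}=a_u\delta_v^O$. We omit $O$ when it contains all outputs. We say that $v$ \emph{reaches} $O$ if $v$ or one of its descendants lies in $O$.

\begin{Lemma}\label{gen}
The following hold generically.

(a) All $a_v$ and $\sigma'(z_v)$ are nonzero, and $\delta_v^O\neq0$ whenever $v$ reaches $O$.

(b) Let $(u_i,v_i)$, $1\le i\le k$, be connections with distinct tails, such that no $u_j$ is a $v_i$ or a descendant of one. Let $v_i$ reach $O_i$. Then the matrix $\big(\partial(a_{u_i}\delta_{v_i}^{O_i})/\partial b_{u_j}\big)_{i,j}$ is nonsingular.
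\end{Lemma}
\begin{proof}
There are finitely many conditions, and by analyticity it suffices to satisfy each at one point. Choose $\zeta$ with $\sigma(\zeta)\sigma'(\zeta)\ne0$. Set the inputs to $1$, the weights to $1/\sigma'(\zeta)$, and the biases so that every $z_v=\zeta$. Then $\delta_v^O$ is a nonzero multiple of the number of paths from $v$ to $O$, which proves (a).

For (b), do the same, but give weight zero to all connections leaving the $u_j$. Paths from the $v_i$ avoid these connections, and $b_{u_j}$ now influences only $a_{u_j}$. The matrix is diagonal with nonzero diagonal entries.
\end{proof}

By (a), the differentials $da_v$ are linearly independent, since their matrix with respect to the $b_v$ is triangular with nonzero diagonal.

We number the I/Os of the program consecutively. \emph{Time} $t$ is the moment just before I/O number $t+1$, or the end of the program. A neuron is \textbf{complete} once its parameters and those of all its ancestors have been read. By Lemma~\ref{gen}(a), an output can be written only when it is complete. In particular, every parameter is read. An I/O is \textbf{extra} unless it is the first read of a parameter or the write of a designated output cell. Thus the program makes $W+N+S$ I/Os plus its extra ones.

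\section{Compact Growth: Inference without extra I/Os}

Theorem~2 of~\cite{GBH} states that, for a connected FFNN and $M\geq3$, a schedule with $W+N+S$ I/Os exists exactly when Compact Growth builds the FFNN with memory $M$. We extend this to programs.

\begin{Theorem}\label{exact}
Assume (A). If $X^*(\Net,M)=0$, then $X(\Net,M+1)=0$. If $\Net$ is connected, it can therefore be built by Compact Growth with memory $M+1$.
\end{Theorem}

We need two lemmas. A choice of weights and biases has \emph{full rank} if the derivatives of the output vector with respect to the weights and biases are linearly independent as functions of the input vector $x$.

\begin{Lemma}\label{rank}
Generic weights and biases have full rank.
\end{Lemma}
\begin{proof}
Without hidden neurons, each output $v$ has its own weights and bias. Its derivatives $\sigma'(z_v)$ and $x_u\sigma'(z_v)$ are independent when the weights are nonzero.

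Now let $\sigma$ be admissible. A \emph{monomial} is a product of one factor from $\{1,x_1,x_2,\dots\}$ and, for each non-input neuron $v$, one factor from $\{1,\sigma(z_v),\sigma'(z_v)\}$. We choose weights and biases, in topological order, that make the monomials linearly independent.

Suppose that the monomials of the neurons before $v$ are independent, and let $U$ be their span. Pick a connection $(u,v)$ and give the other connections into $v$ weight zero. Evaluation at some finite set of points is injective on $U$. Restrict all functions to a polynomial curve through these points. Since $1$ and $a_u$ are distinct monomials, $a_u$ is nonconstant on the curve. So, for a suitable constant $a_0$, the function $s=a_u-a_0$ is a local analytic coordinate around a point of the curve where $s=0$. By Gaussian elimination on power series, $U$ has a basis
\[
q_i(s)=s^{k_i}(1+O(s))
\]
with distinct exponents $k_i$.

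Set $w_{uv}=w$ and $b_v=-wa_0$, so that $z_v=ws$. For fixed $z$, we have $w^{k_i}q_i(z/w)\to z^{k_i}$ as $w\to\infty$. Hence, after rescaling, the functions $q_i$, $q_i\sigma(z_v)$ and $q_i\sigma'(z_v)$ converge pointwise to
\[
z^{k_i},\qquad z^{k_i}\sigma(z),\qquad z^{k_i}\sigma'(z).
\]
These limits are independent by admissibility. Independence is witnessed by a nonzero determinant of finitely many evaluations, so it also holds for large $w$. This completes the induction. Such a determinant is analytic in the weights and biases, so the monomials are generically independent.

Take a generic choice with nonzero weights. By the chain rule, $\delta_v$ is a linear combination, with nonzero coefficients, of the monomials $\prod_{r\in\pi}\sigma'(z_r)$, where $\pi$ runs over the paths from $v$ to an output. In $a_u\delta_v$, each of these is multiplied by $a_u$, and $u\notin\pi$. Such a monomial determines $v$ as the first neuron of $\pi$, and it determines the factor $a_u$ if there is one. So the derivatives of $y$ involve disjoint nonempty sets of monomials, and are independent.
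\end{proof}

The next lemma identifies what a program must remember. Let $R$ be the set of parameters read so far. A connection with weight in $R$ is \textbf{absorbed} if its tail is complete, and \textbf{pending} otherwise. For an incomplete non-input neuron $v$, let $p_v$ be the sum of $w_{uv}a_u$ over its absorbed incoming connections, plus $b_v$ if $b_v\in R$. The \textbf{frontier} consists of the following functions of the parameters in $R$:
\begin{itemize}
\item $a_u$, for each complete $u$ with an unread outgoing weight;
\item $p_v$, whenever this sum has at least one term;
\item the weight of each pending connection.
\end{itemize}

\begin{Lemma}\label{front}
For generic $\base$, the following hold for every $R$.

(a) The differentials of the frontier are linearly independent.

(b) Suppose that, near $\base$, the incomplete outputs are $C^1$ functions of the parameters outside $R$ and of $C^1$ functions $F_1,\dots,F_r$ of the parameters in $R$. Then every direction supported on $R$ that kills $F_1,\dots,F_r$ kills the frontier.
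\end{Lemma}
\begin{proof}
(a) Match $a_u$ with $b_u$, each pending weight with itself, and $p_v$ with a parameter of $v$ that occurs in it. The resulting Jacobian is triangular. Its diagonal is nonzero by Lemma~\ref{gen}(a).

(b) Form a \emph{residual network} from the incomplete neurons and the connections among them, giving each non-input $v$ the bias $p_v$. Add auxiliary inputs as follows. Each unread bias $b_v$ becomes an input joined to $v$ with weight $1$. Each unread weight $w_{uv}$ with complete tail becomes an input joined to $v$ with weight $a_u$. Every incomplete non-input neuron now has an incoming connection, and the residual network satisfies (A).

This network expresses the incomplete outputs as an analytic vector function $Y$ of the frontier and the unread parameters. For $q$ in the frontier, $\partial Y/\partial q$ is a sum of derivatives with respect to residual weights or biases. These sums are nonempty and involve disjoint sets of derivatives. So they are independent, as functions of the unread parameters, if the residual network has full rank for some value of its unread weights.

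This happens for some value of the parameters in $R$. Indeed, take a full-rank choice with nonzero weights from Lemma~\ref{rank}. Substituting $cx+c'$ for an auxiliary input $x$, with $c\ne0$, preserves full rank. We may therefore change the auxiliary weights to any nonzero values, and the biases of their heads arbitrarily. Now choose the parameters of the complete neurons so that all their values are nonzero. Copy the weights between incomplete neurons from the full-rank choice. An incomplete non-input neuron without an auxiliary input has $b_v\in R$, which we use to give $p_v$ the required value.

By the determinant argument of Lemma~\ref{rank}, the functions $\partial Y/\partial q$ are then independent for generic values of the parameters in $R$. If $\eta$ kills all $F_i$, then
\[
\sum_q \partial_\eta q(\base)\,\frac{\partial Y}{\partial q}=0
\]
for an open set of values of the unread parameters, and by analyticity for all values. Hence all coefficients vanish.
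\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
The program reads each parameter once, writes each output once, and makes no other I/O. Consider the time just before a read. The rest of the run depends on the parameters already read only through the $M-1$ registers that this read does not overwrite. By Lemma~\ref{front}, the frontier has at most $M-1$ members.

Our schedule follows the reads of the program. When the program reads $b_v$, load $v$ unless it is present. When the program reads a weight, declare the connection \emph{waiting}. Then repeat the following two steps as long as possible:
\begin{enumerate}
\item Process a waiting connection with finished tail, loading its head if it is absent. The weight is loaded only for this step.
\item Finish a complete neuron whose incoming connections have all been processed.
\end{enumerate}
Afterwards, write the newly finished outputs and delete all finished neurons with no unprocessed outgoing connection. This uses $W+N+S$ I/Os.

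Count the neurons in fast memory together with the waiting connections. Before a read of the program, they correspond to the members of the frontier, so the count is at most $M-1$. The read increases it by at most one. Step 1 removes a waiting connection and adds at most one neuron, and step 2 changes nothing. Thus at most $M$ neurons and one weight are ever in fast memory.
\end{proof}

\section{Bounds for the excess}\label{secexcess}

\begin{Theorem}\label{excess}
Assume (A). Then
\[
X(\Net,6M+4)\le 6\,X^*(\Net,M).
\]
\end{Theorem}

The proof rests on two lemmas about a time interval $(s,t]$. Let $E(s,t)$ count its extra I/Os and $E_w(s,t)$ its extra writes. A connection \emph{belongs} to the interval if its weight is read exactly once in the whole program, and this read lies in the interval.

A set of connections is \emph{unresolved} at time $t$ if each member is pending, or absorbed with an incomplete head, and the absorbed members have distinct heads. Let $\eta$ be a direction supported on the weights of such a set. All the heads are incomplete, so $\eta$ changes no complete neuron. It changes a pending weight $w_{uv}$ at rate $\eta_{uv}$. For an absorbed member $(u,v)$, it changes $p_v$ at rate $\eta_{uv}a_u$. Hence
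\begin{equation}\label{inj}
\eta\text{ kills the frontier only if }\eta=0 .
\end{equation}

\begin{Lemma}\label{writes}
If the connections of a set $A$ belong to $(s,t]$ and $A$ is unresolved at time $t$, then $|A|\le M+E_w(s,t)$.
\end{Lemma}
\begin{proof}
Otherwise, some $\eta\neq0$ supported on $A$ kills the registers at time $t$ and the extra writes in $(s,t]$. It also kills the cells written by time $s$, which do not depend on $A$, and the outputs written by time $t$, which are complete. The weights of $A$ are never read again. So $\eta$ kills everything that the rest of the run can use, and by Lemma~\ref{front}(b) it kills the frontier. This contradicts~\eqref{inj}.
\end{proof}

\begin{Lemma}\label{reads}
If $k$ connections belong to $(s,t]$ and have distinct tails that are complete at time $s$, then $k\le 2M+E(s,t)$.
\end{Lemma}
\begin{proof}
Call the connections $e_i=(u_i,v_i)$. Let $O$ be the set of outputs written in $(s,t]$. Put $h_i=\partial y_O/\partial w_{e_i}$ if $v_i$ reaches $O$, and $h_i=\partial y/\partial w_{e_i}$ otherwise. Regard $h=(h_i)$ as a function of $b_{u_1},\dots,b_{u_k}$, with the other parameters fixed. The $v_i$ and their descendants are incomplete at time $s$. So the Jacobian of $h$ has rank $k$ by Lemma~\ref{gen}(b).

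Let $\alpha$ list the registers at time $s$, together with the values read in $(s,t]$ from cells that were written or read by time $s$. These reads are extra, and $\alpha$ does not depend on the $w_{e_i}$. Every value computed in the interval is a $C^2$ function of $\alpha$ and of the parameters first read in the interval. Thus $h_i$ is a $C^1$ function of $\alpha$ if $v_i$ reaches $O$.

Let $\beta$ list the registers at time $t$ and the extra writes of the interval. The rest of the run expresses $y$ as a $C^2$ function of $\beta$, the outputs in $O$, and the parameters other than the $w_{e_i}$. Let $\lambda$ be its gradient with respect to $\beta$. If $v_i$ does not reach $O$, the chain rule gives $h_i=\lambda\cdot\partial\beta/\partial w_{e_i}$, and the second factor is a function of $\alpha$.

So $h$ factors differentiably through $(\alpha,\lambda)$, which has at most $2M+E(s,t)$ coordinates.
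\end{proof}

The following terms are used here and in the next section. Suppose that the run is cut into consecutive windows. A connection is \textbf{repeated} if its weight is read more than once. Otherwise it belongs to one window. It is \textbf{early} if it is still pending at the end of that window, and \textbf{regular} if not. Repeated and early connections are \emph{irregular}.

A neuron is \textbf{new} in the window in which it becomes complete. Consider an endpoint of a regular connection of window $j$ that is not new in $j$. It is either a tail that was complete before the window, called \textbf{old}, or a head that is incomplete after the window, called \textbf{open}. Let $\rho$ count the repeated connections. For window $j$, let $\ell_j$ count the early connections, and let $n_j$, $o_j$ and $g_j$ count the new, old and open neurons.

\begin{proof}[Proof of Theorem~\ref{excess}]
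Let the program make $X$ extra I/Os. Cut after every $3M$-th extra I/O, which gives $m\le X/(3M)$ cuts.

\emph{The schedule.} At the start of a window, load its old neurons. Then follow the program. A regular connection becomes waiting when its weight is read. It is processed as soon as its tail is finished, and its head is loaded if absent. After each read, once any processable connection has been processed, \emph{handle} the neurons that have just become complete, in topological order. To handle $v$:
\begin{enumerate}
\item Load $v$ if it is absent.
\item Process its irregular incoming connections, fetching each tail temporarily, and finish $v$.
\item Unless $v$ is an input, write it if it is an output, the tail of an irregular connection, or old in a later window.
\item Process its waiting outgoing connections.
\end{enumerate}
Delete a finished neuron once it has been handled and has no unprocessed regular outgoing connection in the current window. At the end of the window, write and delete the open neurons.

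The schedule is valid: when $v$ is handled, its incoming weights have been read and its predecessors are finished, so its regular incoming connections have been processed.

\emph{Memory.} Consider I/O number $t$ in a window $(s,t']$. Each unfinished neuron in fast memory at time $t-1$ is the head of an absorbed regular connection of this window. Pick one such connection per neuron and add the waiting connections. This set is unresolved. By Lemma~\ref{writes}, the unfinished neurons and waiting connections number at most $M+E(s,t-1)$. The read adds at most one, and processing a waiting connection does not increase this number. Here we do not count the neuron being handled.

Every finished neuron that is kept is the tail of a connection belonging to $(t,t']$. By Lemma~\ref{reads}, there are at most $2M+E(t,t')$ of them. Three more places hold the neuron being handled, a tail that is about to be deleted, and a weight. As the window has at most $3M$ extra I/Os, the total is at most $6M+4$.

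\emph{Cost.} Beyond $W+N+S$, we pay at most one read and one write for each irregular connection, and for each old or open neuron of each window. The excess is therefore at most
\[
2\Big(\rho+\sum_j(\ell_j+g_j)+\sum_j o_j\Big).
\]
The early connections of a window, with one regular connection into each open neuron, form an unresolved set at its end. This set is empty for the last window. Moreover, $\rho$ is at most the number of extra reads. So Lemma~\ref{writes} gives $\rho+\sum_j(\ell_j+g_j)\le X+Mm$. The first window has no old neurons, so Lemma~\ref{reads} gives $\sum_j o_j\le X+2Mm$. The excess is at most $4X+6Mm\le6X$.
\end{proof}

\section{Bounds for the total number of I/Os}

When the excess is comparable to $W$, a factor of $6$ says little. In that range we can match the leading constant.

\begin{Theorem}\label{total}
Assume (A). For every integer $k\ge1$,
\[
\IO(\Net,6kM+2)\le\Big(1+\frac1k\Big)\IO^*(\Net,M)+4N .
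\]
\end{Theorem}

Let the program make $Q$ I/Os, and cut after every $K$-th one, where $K=2kM$. At each cut, let the earlier window write all registers and the later window read them back. The modified program makes $Q'\le(1+1/k)Q$ I/Os, and its windows communicate only through slow memory. Each window has at most $K$ regular connections.

Form a bipartite graph from the regular connections of window $j$, with their tails on one side and their heads on the other. A neuron can occur on both sides only if it is new. A component without a new neuron is \textbf{floating}. Let $f_j$ count the floating components, so that there are at most $f_j+2n_j$ components in all. We compare both the schedule and the program with
\[
C=W+\rho+\sum_j(\ell_j+o_j+2g_j-f_j).
\]

\begin{Lemma}\label{upper}
There is a schedule with memory $3K+2$ and at most $C+2N$ I/Os.
\end{Lemma}
\begin{proof}
For each window, load the at most $2K$ neurons of its non-floating components. Go through its new neurons in topological order. Load each one if it is absent, process its remaining incoming connections, finish it and write it. Tails of irregular connections are fetched temporarily, and so are new neurons outside the components. Then process the remaining non-floating connections, write their open heads, and clear the memory.

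A floating component is processed in an earlier window, immediately after the last of its tails is finished. That tail is then in fast memory, and none of the heads is finished. Load the other at most $K$ neurons, process the connections, write the heads, and delete what was loaded. A neuron that is already present is used in place.

Each weight costs one I/O and each new neuron at most two. Each irregular connection and each old neuron costs at most one more, and each open neuron at most two. Every floating component saves the read of one old neuron. The memory used is at most $2K+(K+1)+1$.
\end{proof}

The lower bound must show that one read cannot serve both to supply a finished value and to collect a partial sum, apart from $O(N)$ exceptions.

\begin{Lemma}\label{lower}
$Q'\ge C-2N$.
\end{Lemma}
\begin{proof}
An \emph{import} of a window is a cell that it reads and that was written or read in an earlier window. An \emph{export} is a cell that it writes and that is an output or is read in a later window. Write $\rho=\rho_1+\rho_2$, where $\rho_1$ counts the repeated weights that are read in only one window. Then
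\begin{equation}\label{count}
Q'\ge W+N+\rho_1+\sum_j(\mathrm{imp}_j+\mathrm{exp}_j),
\end{equation}
where $\mathrm{imp}_j$ and $\mathrm{exp}_j$ count the imports and exports of window $j$.

Let $G_j$ be the vector of exports of window $j$. It is a $C^2$ function of the imports and of the parameters first read in that window. The outputs are $C^2$ functions of $G_j$ and of the parameters other than the regular and early weights of the window.

\emph{Step 1: Exports.} Let $D_j$ be the space of directions $\eta$, supported on the regular weights of window $j$, that satisfy
\begin{equation}\label{null}
\sum_u\eta_{uv}a_u(\base)=0\quad\text{for every }v.
\end{equation}
By induction in topological order, these directions kill every $a_v$. They also kill the frontier at the end of the window.

Let $Z_j$ be the space of directions supported on the early connections of the window and on one chosen regular connection into each open neuron. By~\eqref{inj}, no nonzero member of $Z_j$ kills the frontier, so $D_j\cap Z_j=0$.

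Let $D'_j$ consist of the directions in $D_j\oplus Z_j$ that kill $G_j$. They kill the frontier by Lemma~\ref{front}(b), so $D_j'\subseteq D_j$. Put $c_j=\dim D_j-\dim D'_j$. Then $dG_j$ has rank $\ell_j+g_j+c_j$ on $D_j\oplus Z_j$. \emph{Select} this many exports whose differentials are independent on that space. In particular,
\begin{equation}\label{exp}
\mathrm{exp}_j\ge\ell_j+g_j+c_j .
\end{equation}
Directions in $D_j\oplus Z_j$ kill the values of all complete neurons. So no selected export is an output, and each is imported later.

\emph{Step 2: Imports carry neuron values.} Let $V$ be the $N$-dimensional span of all $da_v$. Let $V_j\subseteq V$ be the span for the old neurons of window $j$, and let $L_j$ be the span of the differentials of its imports. We claim that
\begin{equation}\label{vals}
\dim(L_j\cap V)\ge o_j-f_j-2n_j-c_j .
\end{equation}

For $\eta\in D_j$, differentiate $\partial_\eta y=\sum_v\delta_v\sum_u\eta_{uv}a_u$. By~\eqref{null}, the terms containing $d\delta_v$ vanish, which leaves
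\[
\varphi(\eta):=d(\partial_\eta y)=\sum_{(u,v)}\eta_{uv}\,\delta_v\,da_u .
\]
Suppose that $(u,v)$ and $(u',v)$ are distinct regular connections of the window. Taking $\eta_{uv}=1/(\delta_va_u)$ and $\eta_{u'v}=-1/(\delta_va_{u'})$ shows that $\varphi(D_j)$ contains $da_u/a_u-da_{u'}/a_{u'}$. Summing along paths gives the same for any two tails in one component. Hence $\varphi(D_j)\cap V_j$ has dimension at least $o_j-f_j-2n_j$. Passing to $\varphi(D'_j)\cap V_j$ loses at most $c_j$ dimensions.

It remains to show that $\varphi(D'_j)\cap V_j\subseteq L_j$. Let $\eta\in D'_j$ with $\varphi(\eta)\in V_j$. Both $\varphi(\eta)$ and $L_j$ involve only parameters read before the window. Let $\xi$ be any direction supported on these parameters that kills the imports. Since $G_j$ depends on these parameters only through the imports, $\partial_\xi\partial_\eta G_j=0$ at $\base$. Also $\partial_\eta G_j=0$ there. With $\lambda$ the gradient of $y$ with respect to $G_j$, we have $\partial_\eta y=\lambda\cdot\partial_\eta G_j$ near $\base$. Therefore
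\[
\varphi(\eta)(\xi)=\partial_\xi\lambda\cdot\partial_\eta G_j+\lambda\cdot\partial_\xi\partial_\eta G_j=0 .
\]
So $\varphi(\eta)\in L_j$, which proves~\eqref{vals}.

\emph{Step 3: The two kinds of imports overlap little.} Let $\mathcal B$ consist of all selected exports and of the $\rho_2$ weights that are read in several windows. Their differentials are independent. To see this, suppose that a linear relation involves an export, and let $j$ be the last window that contributes one. Restrict the relation to $D_j\oplus Z_j$. Earlier exports and repeated weights vanish there, which contradicts the selection in Step~1. The weights alone are clearly independent.

Assign each member of $\mathcal B$ to one window that imports it, and let $B_j\subseteq L_j$ be the span of the differentials assigned to window $j$. The sum of the $B_j$ is direct, so $\sum_j\dim(B_j\cap V)\le N$. Moreover,
\[
\mathrm{imp}_j\ge\dim B_j+\dim(L_j\cap V)-\dim(B_j\cap V).
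\]
We sum this over $j$, using~\eqref{vals}, $\sum_j n_j=N$ and $|\mathcal B|=\rho_2+\sum_j(\ell_j+g_j+c_j)$. This gives
\[
\sum_j\mathrm{imp}_j\ge\rho_2+\sum_j(\ell_j+g_j+o_j-f_j)-3N .
\]
Together with~\eqref{count} and~\eqref{exp}, it yields $Q'\ge C-2N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{total}]
By Lemmas~\ref{upper} and~\ref{lower}, some schedule with memory $3K+2=6kM+2$ makes at most $Q'+4N\le(1+1/k)Q+4N$ I/Os.
\end{proof}

\section{ReLU and polynomials: Beating every order}

Theorems~\ref{exact} and~\ref{excess} need an assumption on the activation, whatever constants they are stated with. For $n\geq3$, let the \emph{ladder} $\mathcal L_n$ consist of the path
\[
u_1\to\dots\to u_n\to v_n\to\dots\to v_1
\]
and the skip connections $(u_i,v_i)$ for $i<n$. It is a U-shaped network of width one. Let the \emph{fan} $\mathcal F_n$ consist of the path $u_1\to\dots\to u_n$, neurons $v_2,\dots,v_{n-1}$, where $v_i$ is fed by $u_i$ and $u_n$, and one output fed by all $v_i$.

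\begin{Proposition}\label{relu}
For every $M\ge3$, both $X(\mathcal L_n,M)$ and $X(\mathcal F_n,M)$ are at least $2(n-2-M)$. However, $X^*(\mathcal L_n,6)=0$ for ReLU, and $X^*(\mathcal F_n,d+6)=0$ for every polynomial activation of degree $d\geq1$.
\end{Proposition}

Both programs summarize the part of the network that cannot yet be evaluated. The first uses a class of functions closed under composition, as in tree contraction~\cite{MR}. The second accumulates coefficients, as in linear attention~\cite{KVPF}.

\begin{proof}
Consider the moment at which a schedule finishes $u_n$. For each $2\le i\le n-1$, either $(u_i,v_i)$ is unprocessed and $a_{u_i}$ is still needed, or the partial sum of $v_i$ has been modified and is still needed. At most $M$ of these $n-2$ values are in fast memory. Each of the others costs an additional write and read.

For ReLU, call $g(t)=\min(h,\max(l,\alpha t+\beta))$ a \emph{clamp}, where $l\le h$ and we allow $l=-\infty$ and $h=\infty$. A clamp occupies four registers, with infinite bounds recorded in the branch. Substituting an affine function for $t$ gives a clamp. So does substituting $\max(0,t)$: this replaces $l$ by $g(0)$ if $\alpha\ge0$, and $h$ by $g(0)$ if $\alpha<0$.

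Before round $i$, the program holds $a_{u_i}$ and a clamp $g$ with $a_{v_1}=g(a_{v_i})$. Initially $g$ is the identity. For $i<n$, it substitutes
\[
t\mapsto\max\big(0,\;b_{v_i}+w_{u_iv_i}a_{u_i}+w_{v_{i+1}v_i}t\big)
\]
into $g$, from the outside in, reading the three parameters one at a time into a sixth register. It then reads the two parameters of $u_{i+1}$, again one at a time, and replaces $a_{u_i}$ by $a_{u_{i+1}}$. In round $n$ it computes $a_{v_n}$ and writes $g(a_{v_n})$.

For the fan, let $r$ be the output. While it walks along the path, the program accumulates the $d+1$ coefficients of
\[
P(t)=\sum_i w_{v_ir}\,\sigma\big(b_{v_i}+w_{u_iv_i}a_{u_i}+w_{u_nv_i}t\big).
\]
Adding a term takes one register for $a_{u_i}$ and four for parameters. Finally it writes $\sigma(b_r+P(a_{u_n}))$.

Both programs read each parameter once and write once. No program does better, since on some open set the output is analytic and depends on every parameter.
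\end{proof}

Combining the bound for schedules with Theorem~\ref{excess} shows that the I/O-complexity of an architecture depends on its activation.

\begin{Corollary}\label{sep}
For $M\ge6$, we have $X^*(\mathcal L_n,M)=0$ with ReLU, and $X^*(\mathcal L_n,M)\ge(n-6M-6)/3$ with every admissible activation.
\end{Corollary}

\section{Discussion}

\subsection{Scope of the model}
Some restriction on the operations is necessary, because a discontinuous map can pack many real numbers into one register. Our programs include all bounded-length algorithms built from arithmetic, comparisons and smooth functions. They do not model bit packing, approximate evaluation, free preprocessing of the weights, or batches of inputs.

The proofs use correctness only on an open set of parameters. Hence the three theorems also hold for a ReLU network without hidden neurons, which agrees with a linear one wherever all $z_v$ are positive.

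\subsection{Remaining gaps}
We do not know whether the constant-factor increase in memory in Theorems~\ref{excess} and~\ref{total}, or the term $4N$, is necessary. We also have no characterization of the deep ReLU architectures that programs can evaluate without excess. By Proposition~\ref{relu}, it must differ from Compact Growth.

\section{Conclusions}

For admissible activations, a smooth program reveals a good order of the connections through the times at which it reads the weights. Given a constant factor more memory, searching over orders therefore loses at most a constant factor in the excess, and little in the total when the average degree is large. For ReLU and polynomial activations, rewriting the computation can remove I/Os that no order avoids.

\begin{thebibliography}{99}
\bibitem{GBH} N.~Gleinig, T.~Ben-Nun, and T.~Hoefler. A theory of I/O-efficient sparse neural network inference. arXiv:2301.01048, 2023.
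\bibitem{BDHS} G.~Ballard, J.~Demmel, O.~Holtz, and O.~Schwartz. Graph expansion and communication costs of fast matrix multiplication. \emph{J. ACM}, 59(6), 2012.
\bibitem{HK} J.-W. Hong and H.~T. Kung. I/O complexity: The red-blue pebble game. In \emph{STOC}, 1981.
\bibitem{Sob} A.~Sobczyk. I/O complexity and pebble games with partial computations. Preprint, 2024.
\bibitem{PSY} P.~A. Papp, A.~Sobczyk, and A.~N. Yzelman. The impact of partial computations on the red-blue pebble game. In \emph{SPAA}, 2025. arXiv:2506.10854.
\bibitem{Ben} M.~A. Bender, G.~S. Brodal, R.~Fagerberg, R.~Jacob, and E.~Vicari. Optimal sparse matrix dense vector multiplication in the I/O-model. In \emph{SPAA}, 2007.
\bibitem{FHLS} A.~Farhadi, M.~Hajiaghayi, K.~G. Larsen, and E.~Shi. Lower bounds for external memory integer sorting via network coding. In \emph{STOC}, 2019.
\bibitem{SY} B.~Saha and C.~Ye. The I/O complexity of attention, or how optimal is Flash Attention? arXiv:2402.07443, 2024.
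\bibitem{Abe} H.~Abelson. Lower bounds on information transfer in distributed computations. \emph{J. ACM}, 27(2), 1980.
\bibitem{Fef} C.~Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana}, 10(3), 1994.
\bibitem{VB} V.~Vla\v{c}i\'c and H.~B\"olcskei. Affine symmetries and neural network identifiability. \emph{Adv. Math.}, 376, 2021. arXiv:2006.11727.
\bibitem{GT} P.~Grohs and M.~Tr\"odler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.
\bibitem{MR} G.~L. Miller and J.~H. Reif. Parallel tree contraction and its application. In \emph{FOCS}, 1985.
\bibitem{KVPF} A.~Katharopoulos, A.~Vyas, N.~Pappas, and F.~Fleuret. Transformers are RNNs: Fast autoregressive transformers with linear attention. In \emph{ICML}, 2020.
\end{thebibliography}

\end{document}
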